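# BACKFITTING AS SMOOTHED PROFILING: A SHORT PROOF FOR GENERAL CRITERION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Van Keilegom and Carroll (2007) found that the profile estimator and the undersmoothed backfitting estimator of a parameter β share one normal limit, without requiring the criterion to be smooth in β or in the nuisance function θ. We give a short proof whose only non-elementary ingredient is the textbook bracketing maximal inequality. Adding an integral of the local estimating equations for θ turns the backfitting score into a smoothed profile score, and one argument then covers both methods. We use the original conditions, with their tacit conventions written out and with two provisos. For backfitting, a modulus condition is needed at two values of β. For profiling, the β-derivative of the nuisance function is taken to be continuous at the true value. Examples show that neither proviso can simply be omitted. When the criterion is absolutely continuous in θ, the modulus condition is not needed at all.

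*Key words and phrases:* Backfitting, bracketing, kernel estimation, non-smooth criterion, orthogonal score, profile kernel methods, semiparametric estimation, undersmoothing.

## 1. Introduction

Suppose that $(X_i,Y_i)$, $i=1,\ldots,n$, are independent copies of $(X,Y)$, with $X$ scalar. Their law involves a parameter $\beta_0$ in a compact set $\mathcal B\subset\mathbb R^q$ and an unknown real function $\theta_0(\cdot)$. Van Keilegom and Carroll (2007), VKC from here on, obtained the common limit law of the backfitting and profile estimators of $\beta_0$. This note reaches that result by a shorter route.

The model is specified by a criterion $\mathcal L(y,\beta,z)$, in which $z$ stands for $\theta(x)$. Its partial derivatives in $\beta$ and $z$ are written $\mathcal L_\beta$ and $\mathcal L_\theta$, and the true values satisfy
$$E[\mathcal L_\beta\{Y,\beta_0,\theta_0(X)\}]=0,\qquad E[\mathcal L_\theta\{Y,\beta_0,\theta_0(X)\}\mid X]=0 .$$
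The derivatives need exist only almost everywhere, and a version is fixed at the remaining points. A case to keep in mind is partially linear median regression, where $Y=(\mathcal Y,Z)$ and
$$\mathcal L(Y,\beta,z)=-|\mathcal Y-Z^T\beta-z|. \tag{1}$$

Backfitting (see Buja, Hastie and Tibshirani (1989)) is used here with a kernel density $K$ and a bandwidth $h$. With $K_h(u)=K(u/h)/h$, let $\widehat\theta(x,\beta)$ be a maximizer over $z\in\mathbb R$ of
$$n^{-1}\sum_{i=1}^nK_h(X_i-x)\mathcal L(Y_i,\beta,z). \tag{2}$$
The estimator $\widehat\beta_{BF}$ minimizes over $\mathcal B$ the Euclidean norm of
$$M_{nBF}(\beta)=n^{-1}\sum_{i=1}^n\mathcal L_\beta\{Y_i,\beta,\widehat\theta(X_i,\beta)\}.$$

Profiling (see Severini and Wong (1992)) also accounts for the dependence of the nuisance function on $\beta$. It uses an estimator $\widehat\theta$, not necessarily the one above, and an estimator $\widehat\theta_\beta$ of the derivative in $\beta$. With $m_{PR}(y,\beta,z,w)=\mathcal L_\beta(y,\beta,z)+w\mathcal L_\theta(y,\beta,z)$, the estimator $\widehat\beta_{PR}$ minimizes the norm of
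$$M_{nPR}(\beta)=n^{-1}\sum_{i=1}^nm_{PR}\{Y_i,\beta,\widehat\theta(X_i,\beta),\widehat\theta_\beta(X_i,\beta)\}.$$

Opsomer and Ruppert (1999) showed that the two methods agree to first order in partially linear mean regression, provided that backfitting is undersmoothed. With correlated data they can disagree (Hu, Wang and Carroll (2004)), although Lin and Carroll (2006) gave versions for repeated measures that agree. For general non-smooth criteria, the only proof we know is that of VKC. For each estimator, it checks the hypotheses of three theorems of Chen, Linton and Van Keilegom (2003). For backfitting, it also represents a Gâteaux derivative in the direction $\widehat\theta-\theta_0$ as an i.i.d. sum. That step rests on a functional central limit theorem for triangular arrays, with entropy, Lindeberg and Liapunov conditions to verify.

Our proof uses none of these theorems and no such representation. Let $g(x)$ be the limit of $\widehat\theta_\beta(x,\beta_0)$, and add to the backfitting score the term
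$$S_{\beta,\theta}=\int_{R_X}K_h(X-x)\,g(x)\,\mathcal L_\theta\{Y,\beta,\theta(x)\}\,dx, \tag{3}$$
where $R_X$ is the support of $X$. This term has three properties.

1. Its sample mean at $\theta=\widehat\theta(\cdot,\beta)$ is an integral of derivatives of (2) at their maximizers. It is therefore zero for smooth criteria, and it turns out to be negligible under our conditions.
2. Its expectation differs only at second order from that of the profile correction $g(X)\mathcal L_\theta\{Y,\beta,\theta(X)\}$.
3. Being an average, it inherits the modulus of continuity of $\mathcal L_\theta$, whatever the bandwidth.

The backfitting equation is thus a profile equation up to negligible terms, and the short argument for profiling applies to it. We carry this out for every $q$, boundary effects included.

The ingredients have precedents. VKC integrate the local equations against $g$ within their Lemma A.2. The orthogonality of the profile score is their Lemma B.1, and goes back at least to Severini and Wong (1992) and Newey (1994). Showing that an estimator nearly solves an orthogonal equation is a standard strategy in likelihood theory (van der Vaart (1998, Chapter 25)). Transferring a kernel onto the influence function is standard for density functionals (see Ichimura and Newey (2015)). Our brackets are those behind Theorem 3 of Chen, Linton and Van Keilegom (2003), and the comparison with the root of the linearized equation comes from Pakes and Pollard (1989). Our contribution is to treat the nonlinear term (3) as part of the score. This shortens the proof, and it removes two assumptions for criteria such as (1).

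Section 2 states the results, and Section 3 gives two examples that explain the provisos in them. Appendices A and B contain the conditions and proofs for backfitting and profiling, respectively.

## 2. Main Results

Write $\mathbb P_n$ for the sample mean and $P$ for expectation over $(X,Y)$. As in VKC, $\theta_0(x,\beta)$ is the unique root in $z$ of $E\{\mathcal L_\theta(Y,\beta,z)\mid X=x\}$, so that $\theta_0(x,\beta_0)=\theta_0(x)$. Let $\theta_{0\beta}$ be its gradient in $\beta$, and put
$$g(x)=\theta_{0\beta}(x,\beta_0),\qquad \mu(\beta)=E[\mathcal L_\beta\{Y,\beta,\theta_0(X,\beta)\}],\qquad \mathcal G=\frac{d\mu}{d\beta}(\beta_0),$$
$$\psi=\mathcal L_\beta\{Y,\beta_0,\theta_0(X)\}+g(X)\mathcal L_\theta\{Y,\beta_0,\theta_0(X)\},\qquad \Sigma=\operatorname{cov}(\psi).$$
Then $\mu(\beta_0)=P\psi=0$. Both estimators will be compared with
$$\widetilde\beta=\beta_0-\mathcal G^{-1}\mathbb P_n\psi .$$

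We read the conditions (BF1)–(BF8) and (PR1)–(PR4) of VKC with three conventions. These are implicit rather than printed there, and they are in force in all our results.

**(C1)** $\beta_0$ is interior to $\mathcal B$, and $\Sigma$ is finite.

**(C2)** The chain rule and Taylor's formula apply to the assumed derivatives of $\theta_0$ and of conditional expectations, as in Lemmas A.2 and B.1 of VKC. For backfitting, the compact set $R_X$ is an interval or a finite union of intervals.

**(C3)** Conditions (BF7)(i) and (PR3)(i) of VKC do not display the argument of $\theta$. We take $\theta$ there to be a section $\theta(\cdot,\beta)$ evaluated at $X$. In the bound for $\mathcal L_\theta$ it may also be evaluated at a small translate of $X$, as in the proof of their display (17).

**Theorem 2.1.** *Suppose that* (BF1)–(BF8) *hold, so that $nh^4\to0$, with the modulus condition* (BF5)(ii) *holding at both $\widehat\beta_{BF}$ and $\widetilde\beta$. Then $\widehat\beta_{BF}=\widetilde\beta+o_P(n^{-1/2})$, and hence*
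$$n^{1/2}(\widehat\beta_{BF}-\beta_0)\xrightarrow{d}\mathrm{Normal}\{0,\mathcal G^{-1}\Sigma(\mathcal G^{-1})^T\}.$$

**Theorem 2.2.** *Suppose that* (PR1)–(PR4) *hold, and that $\theta_{0\beta}(x,\cdot)$ is continuous at $\beta_0$ for each $x$. Then $\widehat\beta_{PR}=\widetilde\beta+o_P(n^{-1/2})$, and hence*
$$n^{1/2}(\widehat\beta_{PR}-\beta_0)\xrightarrow{d}\mathrm{Normal}\{0,\mathcal G^{-1}\Sigma(\mathcal G^{-1})^T\}.$$

These are the two theorems of VKC, together with the expansions that imply them. Theorem 2.2 restricts the bandwidth only through (PR1), so $h\propto n^{-1/5}$ is permitted. When both theorems apply, $\widehat\beta_{BF}-\widehat\beta_{PR}=o_P(n^{-1/2})$.

Each statement contains a proviso that VKC do not spell out. They write (BF5)(ii) for an unspecified $\widehat\beta$, and they do not mention continuity of $\theta_{0\beta}$. Section 3 shows that the theorems become false if the provisos are omitted. The first one, however, matters only for criteria that cannot be recovered from their derivatives.

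**Theorem 2.3.** *Suppose that $z\mapsto\mathcal L(y,\beta,z)$ is absolutely continuous on bounded intervals for all $y$ and $\beta$. Then Theorem 2.1 remains true with* (BF5)(ii) *and* (BF5)(iii) *deleted from its hypotheses.*

For a criterion such as (1), the only condition left on the maximizer of (2) is therefore (BF5)(i), which asks for a rate of convergence and membership in a class of small entropy.

## 3. Examples

The examples below are not used in the proofs. In both, $q=1$, $\mathcal B=[-1/2,1/2]$ and $\beta_0=0$. The covariate $X$ is uniform on $[0,1]$, and $Y=(\epsilon_1,\epsilon_2)$ is a standard normal vector independent of $X$. The class $\Theta$ consists of the functions that are bounded by 2 and 1-Lipschitz in $x$, so the entropy condition holds with exponent $s=1$. In both examples $\psi=\epsilon_2$ and $\mathcal G=-1$, so the limit in question is $\mathrm{Normal}(0,1)$.

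### 3.1. A criterion with a jump

Take $h=n^{-3/10}$, a smooth symmetric kernel with compact support, and
$$\mathcal L(Y,\beta,z)=-\tfrac12(\epsilon_1+\beta-z)^2-\tfrac12(\epsilon_2-\beta)^2-I\{\beta(z-\beta)>0\}.$$
Off two lines in the $(\beta,z)$ plane, $\mathcal L_\theta=\epsilon_1+\beta-z$ and $\mathcal L_\beta=\epsilon_2-\epsilon_1+z-2\beta$. We use these versions everywhere. Then $\theta_0(x,\beta)=\beta$ and $\mu(\beta)=-\beta$.

Let $\xi(x)$ be the Nadaraya–Watson average of the $\epsilon_{1i}$. With probability tending to one, the kernel density estimate is bounded away from zero and infinity on $[0,1]$. Given such a design, $\xi(x)$ and $\xi'(x)$ are centered normal, with variances of order $(nh)^{-1}$ and at most of order $(nh^3)^{-1}$, respectively. Gaussian tail bounds on a fine grid give $\|\xi\|_\infty=o_P(n^{-1/4})$ and $\|\xi'\|_\infty=o_P(1)$.

When $\|\xi\|_\infty<1$, the difference $\widehat\theta(\cdot,\beta)-\beta$ equals $\min(\xi,0)$, $\xi$ or $\max(\xi,0)$, according as $\beta$ is positive, zero or negative. All conditions other than (BF5)(ii) therefore hold. Moreover $M_{nBF}(0)=\bar\epsilon_2-\bar\epsilon_1+\mathbb P_n\xi$, while
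$$M_{nBF}(\beta)=\bar\epsilon_2-\bar\epsilon_1+\tfrac12\mathbb P_n\xi-\beta-\tfrac12\operatorname{sign}(\beta)\,\mathbb P_n|\xi|\qquad(\beta\ne0).$$

Now $\mathbb P_n\xi$ is an average of the $\epsilon_{1i}$ with bounded weights that depend only on the design, so it is $O_P(n^{-1/2})$. In contrast, the conditional variance of $n^{1/2}\xi(X_i)$ is of order $1/h$. By Markov's inequality, the proportion of indices with $n^{1/2}|\xi(X_i)|$ below any fixed level tends to zero in probability. Hence $n^{1/2}\mathbb P_n|\xi|\to\infty$ in probability.

It follows that $\Pr(\widehat\beta_{BF}=0)\to1$. Condition (BF5)(ii) then holds trivially at $\widehat\beta_{BF}$, but the limit law is degenerate.

### 3.2. An oscillating nuisance function

Let $\phi(\beta)=\beta^2\sin(1/\beta)$, with $\phi(0)=0$, and let $\lambda(z)=\arctan(z^3)$. The function $b=\lambda\circ\phi$ is twice continuously differentiable. Take
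$$\mathcal L(Y,\beta,z)=z\{\epsilon_1+b(\beta)\}-\int_0^z\lambda(v)\,dv-\tfrac12(\epsilon_2-\beta)^2 .$$
Then $\theta_0(x,\beta)=\phi(\beta)$, whose derivative is bounded by 2 but discontinuous at zero. Also $\mu(\beta)=\phi(\beta)b'(\beta)-\beta$ is continuously differentiable, with $|\mu(\beta)+\beta|\le6\beta^6$.

Conditions (PR1)–(PR4) hold for $\widehat\theta=\phi$ and $\widehat\theta_\beta=\phi'$, and with this choice $M_{nPR}(\beta)=\mu(\beta)+\bar\epsilon_2+\phi'(\beta)\bar\epsilon_1$. Writing $Z_j=n^{1/2}\bar\epsilon_j$, we have, uniformly over bounded $u\neq0$,
$$n^{1/2}M_{nPR}(n^{-1/2}u)=Z_2-u-Z_1\cos(n^{1/2}/u)+o_P(1).$$
The left side is continuous away from zero. With probability tending to one, it changes sign within any fixed distance of $Z_2+|Z_1|$. There are thus exact minimizers with $n^{1/2}\widehat\beta_{PR}=Z_2+|Z_1|+o_P(1)$, and their limit law has positive mean.

## Appendix A. Proofs for Backfitting

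Let $\mathbb G_n=n^{1/2}(\mathbb P_n-P)$, and let $\|\cdot\|_2$ be the $L_2(P)$ norm. Estimators are held fixed under $P$, and outer expectations are understood where needed. The letter $C$ denotes constants, and $\mathcal B_0\subset\mathcal B$ is an open ball centered at $\beta_0$. For a random sequence $\beta_n$, write $r_n=n^{-1/2}+\|\beta_n-\beta_0\|$. Put $\Delta=\widehat\theta-\theta_0$ and
$$a(x,\beta,z)=E\{\mathcal L_\beta(Y,\beta,z)\mid X=x\},\qquad k(x,\beta,z)=E\{\mathcal L_\theta(Y,\beta,z)\mid X=x\}.$$
Subscripts on $a$ and $k$ denote partial derivatives.

Let $\Theta$ be a class of functions $\theta(x,\beta)$ bounded by $M$, and set
$$\widetilde\Theta=\{\theta(\cdot,\beta):\theta\in\Theta,\ \beta\in\mathcal B\},\qquad T_d=\{(\beta,\theta(\cdot,\beta)):\theta\in\Theta^d,\ \beta\in\mathcal B\}.$$
On $T_d$ we use the norm $\|(\beta,\theta)\|=\max(\|\beta\|,\|\theta\|_\infty)$. Let $N(r,\widetilde\Theta)$ be the least number of sup-norm balls of radius $r$ that cover $\widetilde\Theta$. Call $s\in(0,1]$ *admissible* if
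$$\int_0^\infty\sqrt{\log N(\varepsilon^{1/s},\widetilde\Theta)}\,d\varepsilon<\infty .$$
Finally, for scalar or vector $z$, let $\operatorname{osc}_\delta F(y,\beta,z)$ be the supremum of $|F(y,\beta',z')-F(y,\beta,z)|$ over $\beta'\in\mathcal B$ and $z'$ with $\|\beta'-\beta\|\le\delta$, $\|z'-z\|_\infty\le\delta$ and $\|z'\|_\infty\le2M$.

The list below keeps the numbering of VKC. Under (C1)–(C3), each item is the original condition or a consequence of it, apart from the proviso in (BF5)(ii).

**(BF1)** $nh^4\to0$.

**(BF2)** $K$ is a compactly supported density with mean zero.

**(BF3)** $X$ has a density $f_X$ that is twice continuously differentiable on $R_X$.

**(BF4)** $\theta_0\in\Theta$, and $\theta_0$ and $\theta_{0\beta}$ are Lipschitz on $R_X\times\mathcal B_0$.

**(BF5)**
- (i) $\Pr(\widehat\theta\in\Theta)\to1$ and $\|\Delta\|_\infty=o_P(n^{-1/4})$.
- (ii) $\|\Delta(\cdot,\beta_n)-\Delta(\cdot,\beta_0)\|_\infty=o_P(r_n)$ for $\beta_n=\widehat\beta_{BF}$ and for $\beta_n=\widetilde\beta$.
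- (iii) $\sup_x|\mathbb P_nK_h(X-x)\mathcal L_\theta\{Y,\beta_0,\widehat\theta(x,\beta_0)\}|=o_P(n^{-1/2})$.

**(BF6)**
- (i) $\mathcal L(y,\cdot,\cdot)$ has partial derivatives almost everywhere.
- (ii) $a_z=k_\beta$ at $z=\theta_0(x,\beta)$.
- (iii) $\|\sup_{|z|\le M}|\mathcal L_\theta(Y,\beta_0,z)|\,\|_2<\infty$.
- (iv) $a$, $k$ and their partial derivatives of order at most two are bounded on $R_X\times\mathcal B\times[-M,M]$.
- (v) $\mu$ is differentiable at $\beta_0$, and $\mathcal G$ is invertible.

**(BF7)** There are $c<\infty$ and admissible $s_0,\ldots,s_q$ such that, for all $(\beta,\theta)\in T_1$, all $\delta>0$ and all $v$ near zero,
$$\|I(X-v\in R_X)\operatorname{osc}_\delta\mathcal L_\theta\{Y,\beta,\theta(X-v)\}\|_2\le c\delta^{s_0},$$
$$\|\operatorname{osc}_\delta\mathcal L_{\beta,\ell}\{Y,\beta,\theta(X)\}\|_2\le c\delta^{s_\ell}\qquad(\ell=1,\ldots,q).$$

**(BF8)**
- (i) $\inf_{\|\beta-\beta_0\|>\delta}\|\mu(\beta)\|>0$ for every $\delta>0$.
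- (ii) $P\mathcal L_\beta\{Y,\beta,\theta(X,\beta)\}\to\mu(\beta)$ uniformly in $\beta$ as $\|\theta-\theta_0\|_\infty\to0$ in $\Theta$.

We have left out the requirements of VKC that play no role here. These include the lower bound on $f_X$, the third derivatives of $\theta_0$, the moments of order above two, and (BF8)(iii). By (BF6)(iii) and (BF7) with large $\delta$, the variable $\sup_{\beta,|z|\le2M}|\mathcal L_\theta(Y,\beta,z)|$ is square integrable, which justifies our use of Fubini's theorem.

The first three lemmas serve both estimators. Consider a family $\{f_t:t\in T_d\}$ of functions of $(X,Y)$, possibly depending on $n$. Call it *regular* if each component satisfies
$$\Big\|\sup_{t'\in T_d:\,\|t'-t\|\le\delta}|f_{t'}-f_t|\Big\|_2\le c\delta^s\qquad(t\in T_d,\ \delta>0), \tag{4}$$
with a constant $c$ and an admissible $s$ that do not depend on $n$.

**Lemma A.1.** *Let $\{f_t\}$ be regular and let $t_0\in T_d$. Then $\sup_t\|\mathbb G_n(f_t-f_{t_0})\|=O_P(1)$. If $\Pr(t_n\in T_d)\to1$ and $\|t_n-t_0\|=o_P(1)$, then $\mathbb G_n(f_{t_n}-f_{t_0})=o_P(1)$.*

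**Proof.** We use Theorem 2.14.2 of van der Vaart and Wellner (1996). For any class $\mathcal F$ of measurable functions with square integrable envelope $F$, and any $n$,
$$E\sup_{f\in\mathcal F}|\mathbb G_nf|\le C\int_0^{\|F\|_2}\sqrt{1+\log N_{[\,]}(\varepsilon,\mathcal F)}\,d\varepsilon .$$
Here $C$ is universal, and $N_{[\,]}(\varepsilon,\mathcal F)$ is the least number of brackets $\{f:l\le f\le u\}$ with $\|u-l\|_2\le\varepsilon$ that cover $\mathcal F$.

Fix a component, and let $\omega_t(\delta)$ be the supremum in (4). The set $T_d$ is covered by at most $N_r=(1+C/r)^qN(r/2,\widetilde\Theta)^d$ balls of radius $r$ with centers $t_j\in T_d$. The brackets $f_{t_j}-f_{t_0}\pm\omega_{t_j}(r)$ have size at most $2cr^s$, and together they contain every $f_t-f_{t_0}$. The functions with $\|t-t_0\|\le\delta$ have envelope $\omega_{t_0}(\delta)$, so
$$E\sup_{\|t-t_0\|\le\delta}|\mathbb G_n(f_t-f_{t_0})|\le C\int_0^{c\delta^s}\sqrt{1+\log N_{(\varepsilon/2c)^{1/s}}}\,d\varepsilon .$$
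The right side does not depend on $n$. Since $s$ is admissible, it is finite and tends to zero with $\delta$. As $T_d$ is bounded, Markov's inequality gives both claims. ∎

For $t=(\beta,\theta)\in T_1$, write $A_t=\mathcal L_\beta\{Y,\beta,\theta(X)\}$ and $B_t=\mathcal L_\theta\{Y,\beta,\theta(X)\}$, and let $S_t$ be given by (3). Put $\rho_t=\|\theta-\theta_0(\cdot,\beta)\|_\infty$.

**Lemma A.2.** *Assume* (BF6)(ii). *Suppose that $\theta_{0\beta}$, $a_{zz}$, $k_{zz}$ and $E\sup_{|z|\le M}|k_z(X,\beta,z)|$ are bounded for $\beta\in\mathcal B_0$ and $|z|\le M$. Then, for $t=(\beta,\theta)\in T_1$ with $\beta\in\mathcal B_0$ and for bounded $\eta:R_X\to\mathbb R^q$,*
$$\|P\{A_t+\eta(X)B_t\}-\mu(\beta)\|\le C\rho_t\{\rho_t+\|\eta-\theta_{0\beta}(\cdot,\beta)\|_\infty\}.$$

**Proof.** Given $X=x$, the mean of $A_t+\eta B_t$ is the value at $z=\theta(x)$ of
$$(a+\theta_{0\beta}k)+(\eta-\theta_{0\beta})k .$$
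At $z=\theta_0(x,\beta)$ we have $k=0$. Differentiating this identity in $\beta$ and using $k_\beta=a_z$ gives $a_z+\theta_{0\beta}k_z=0$ at the same point. By Taylor's formula, the first term is $a\{x,\beta,\theta_0(x,\beta)\}+O(\rho_t^2)$. In the second term, $|k|\le\rho_t\sup_{|z|\le M}|k_z|$. Now take expectations over $X$. ∎

**Lemma A.3.** *Assume* (BF6)(v) *and* (BF8)(i). *Let $\widehat\beta$ minimize $\|M_n\|$ over $\mathcal B$, where $M_n$ is a random map into $\mathbb R^q$ with $\sup_\beta\|M_n(\beta)-\mu(\beta)\|=o_P(1)$. Then $\widehat\beta$ is consistent. If in addition*
$$M_n(\beta_n)=\mathbb P_n\psi+\mu(\beta_n)+o_P(r_n) \tag{5}$$
*for $\beta_n=\widehat\beta$ and for $\beta_n=\widetilde\beta$, then $\widehat\beta=\widetilde\beta+o_P(n^{-1/2})$.*

**Proof.** We have $\|\mu(\widehat\beta)\|\le\|M_n(\beta_0)\|+o_P(1)=o_P(1)$, so (BF8)(i) gives consistency. Since $\widetilde\beta-\beta_0=O_P(n^{-1/2})$, the point $\widetilde\beta$ lies in $\mathcal B$ with probability tending to one, and (5) can be written as
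$$M_n(\beta_n)=\mathcal G(\beta_n-\widetilde\beta)+o_P(n^{-1/2}+\|\beta_n-\widetilde\beta\|).$$
Taking $\beta_n=\widetilde\beta$ gives $\|M_n(\widehat\beta)\|\le\|M_n(\widetilde\beta)\|=o_P(n^{-1/2})$. Taking $\beta_n=\widehat\beta$ and inverting $\mathcal G$ then gives $\{1-o_P(1)\}\|\widehat\beta-\widetilde\beta\|=o_P(n^{-1/2})$. ∎

The next lemma is the central step. It says that the backfitting score, completed by (3), satisfies (5).

**Lemma A.4.** *Assume* (BF1)–(BF7), *except for* (BF5)(ii) *and* (iii). *Let $\beta_n\to\beta_0$ in probability, and let $t_n=(\beta_n,\widehat\theta(\cdot,\beta_n))$. Then*
$$M_{nBF}(\beta_n)+\mathbb P_nS_{t_n}=\mathbb P_n\psi+\mu(\beta_n)+o_P(r_n). \tag{6}$$

**Proof.** The left side equals $P(A_{t_n}+S_{t_n})+n^{-1/2}\mathbb G_n(A_{t_n}+S_{t_n})$. We treat the two terms in turn.

*The mean.* Fix $t=(\beta,\theta)\in T_1$. Let $\kappa(x,z)=f_X(x)k(x,\beta,z)$ for $x\in R_X$, and $\kappa=0$ otherwise. Then
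$$P\{S_t-g(X)B_t\}=\int_{R_X}g(x)\int K(u)\big[\kappa\{x+hu,\theta(x)\}-\kappa\{x,\theta(x)\}\big]\,du\,dx .$$
Let $K$ vanish outside $[-u_0,u_0]$. If $[x-hu_0,x+hu_0]\subset R_X$, the inner integral is $O(h^2)$, by (BF2) and Taylor's formula in the first argument of $\kappa$. The remaining $x$ form a set of length $O(h)$. For these, each of the two values of $\kappa$ is either zero or within $O(h+\rho_t)$ of $\kappa\{x,\theta_0(x,\beta)\}=0$. The whole expression is thus $O(h^2+h\rho_t)$, uniformly in $t$.

Combining this with Lemma A.2 for $\eta=g$, and with (BF4), we get
$$P(A_{t_n}+S_{t_n})=\mu(\beta_n)+O_P\big(h^2+\|\Delta\|_\infty^2+\|\Delta\|_\infty\|\beta_n-\beta_0\|\big).$$
The remainder is $o_P(r_n)$ by (BF1) and (BF5)(i).

*The centered part.* Set $g=0$ outside $R_X$. If $\|t'-t\|\le\delta$, then $\|S_{t'}-S_t\|$ is at most
$$\Omega_t(\delta)=\int K(u)\,\|g(X-hu)\|\operatorname{osc}_\delta\mathcal L_\theta\{Y,\beta,\theta(X-hu)\}\,du .$$
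By Minkowski's inequality and (BF7), $\|\Omega_t(\delta)\|_2\le C\delta^{s_0}$ for all small $h$. So $\{S_t\}$ is regular, as is $\{A_t\}$. With $t_0=(\beta_0,\theta_0(\cdot))$, conditions (BF4) and (BF5)(i) give $\|t_n-t_0\|=o_P(1)$. Lemma A.1 therefore lets us replace $t_n$ by $t_0$ under $\mathbb G_n$, at a cost of $o_P(1)$.

Since $\theta_0$ is Lipschitz,
$$\|S_{t_0}-g(X)B_{t_0}\|\le C\operatorname{osc}_{Ch}\mathcal L_\theta\{Y,\beta_0,\theta_0(X)\}+|B_{t_0}|\int K(u)\|g(X-hu)-g(X)\|\,du .$$
Both terms tend to zero in $L_2(P)$, the first by (BF7) and the second by dominated convergence. As $\psi=A_{t_0}+g(X)B_{t_0}$, Chebyshev's inequality gives $\mathbb G_n(A_{t_0}+S_{t_0})=\mathbb G_n\psi+o_P(1)$. Since $P\psi=0$, (6) follows. ∎

**Proof of Theorem 2.1.** Lemma A.1 and $\|A_{t_0}\|_2<\infty$ give $\sup_t\|(\mathbb P_n-P)A_t\|=o_P(1)$. With (BF5)(i) and (BF8)(ii), this yields $\sup_\beta\|M_{nBF}(\beta)-\mu(\beta)\|=o_P(1)$. By Lemma A.3, $\widehat\beta_{BF}$ is consistent and it remains to verify (5).

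At $\beta_n=\beta_0$, the term $\mathbb P_nS_{t_n}$ is the integral against $g(x)\,dx$ of the average in (BF5)(iii). Hence (6) gives
$$M_{nBF}(\beta_0)=\mathbb P_n\psi+o_P(n^{-1/2}). \tag{7}$$
Now let $\beta_n$ be $\widehat\beta_{BF}$ or $\widetilde\beta$. The function $w(x,\beta)=a_z\{x,\beta,\theta_0(x,\beta)\}$ is bounded, and Lipschitz in $\beta\in\mathcal B_0$ uniformly in $x$. By Lemma A.1 and Taylor's formula for $a$,
$$M_{nBF}(\beta_n)-M_{nBF}(\beta_0)=\mu(\beta_n)+P\{(w\Delta)(X,\beta_n)-(w\Delta)(X,\beta_0)\}+o_P(n^{-1/2}).$$
The middle term has norm at most
$$C\|\Delta(\cdot,\beta_n)-\Delta(\cdot,\beta_0)\|_\infty+C\|\Delta\|_\infty\|\beta_n-\beta_0\|,$$
which is $o_P(r_n)$ by (BF5). Adding (7) gives (5). Thus $\widehat\beta_{BF}=\widetilde\beta+o_P(n^{-1/2})$, and the central limit theorem for $\mathbb P_n\psi$ completes the proof. ∎

**Proof of Theorem 2.3.** The first paragraph of the preceding proof is unchanged, so we need only (5). We bracket the first-order condition for (2) between two inequalities, as is customary for regression quantiles.

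Fix a component $\ell$. Define $S_t^+$ and $S_t^-$ as in (3), with $g(x)\mathcal L_\theta\{Y,\beta,\theta(x)\}$ replaced by the upper and the lower limit, respectively, of $g_\ell(x)\mathcal L_\theta(Y,\beta,z)$ as $z\to\theta(x)$.

The function (2) is absolutely continuous in $z$. Its derivative therefore takes both nonnegative and nonpositive values in every punctured neighborhood of the maximizer $\widehat\theta(x,\beta_n)$. The same is true after multiplication by $g_\ell(x)$. Upper limits are subadditive and lower limits are superadditive, so integration over $x$ gives
$$\mathbb P_nS^-_{t_n}\le0\le\mathbb P_nS^+_{t_n}. \tag{8}$$

If $\|t'-t\|\le\delta$, then $|S^\pm_{t'}-S_{t,\ell}|\le\Omega_t(2\delta)$. Hence both families $\{S_t^\pm\}$ are regular. Taking $t'=t$ and letting $\delta\to0$ shows that $S_t^\pm=S_{t,\ell}$ almost surely for each fixed $t$. In particular, $PS_t^\pm=PS_{t,\ell}$ for every $t$.

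The proof of Lemma A.4 used only the means of the $S_t$, their regularity, and $S_{t_0}$ up to a null set. So the $\ell$th component of (6) holds with either $S^+$ or $S^-$ in place of $S$. By (8), $M_{nBF,\ell}(\beta_n)$ lies between two quantities that both equal $\mathbb P_n\psi_\ell+\mu_\ell(\beta_n)+o_P(r_n)$. This proves (5). ∎

## Appendix B. Proofs for Profiling

We keep the notation of Appendix A. Under (C1)–(C3), the conditions of VKC give the following.

**(PR1)** $\theta_0\in\Theta$ and $\theta_{0\beta}\in\Theta^q$. With probability tending to one, $\widehat\theta\in\Theta$ and $\widehat\theta_\beta\in\Theta^q$. Both $\|\widehat\theta-\theta_0\|_\infty$ and $\|\widehat\theta_\beta-\theta_{0\beta}\|_\infty$ are $o_P(n^{-1/4})$.

**(PR2)** Parts (i), (ii) and (v) of (BF6) hold, and $a_{zz}$ and $k_{zz}$ are bounded on $R_X\times\mathcal B\times[-M,M]$.

**(PR3)** There are $c<\infty$ and admissible $s_1,\ldots,s_q$ such that, for all $(\beta,\theta,\eta)\in T_{q+1}$ and $\delta>0$,
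$$\|\operatorname{osc}_\delta m_{PR,\ell}\{Y,\beta,\theta(X),\eta(X)\}\|_2\le c\delta^{s_\ell}\qquad(\ell=1,\ldots,q).$$

**(PR4)** Condition (BF8)(i) holds. Also $Pm_{PR}\{Y,\beta,\theta(X,\beta),\eta(X,\beta)\}\to\mu(\beta)$ uniformly in $\beta$ as $(\theta,\eta)\in\Theta^{q+1}$ tends to $(\theta_0,\theta_{0\beta})$ in the sup norm.

**Proof of Theorem 2.2.** For $t=(\beta,\theta,\eta)\in T_{q+1}$, put $m_t=m_{PR}\{Y,\beta,\theta(X),\eta(X)\}$. This family is regular by (PR3), and $m_{t_0}=\psi$ for $t_0=(\beta_0,\theta_0(\cdot),g)$. Lemma A.1, (PR1) and (PR4) give $\sup_\beta\|M_{nPR}(\beta)-\mu(\beta)\|=o_P(1)$. By Lemma A.3, it suffices to prove (5) for every consistent $\beta_n$. Write $M_{nPR}(\beta_n)=\mathbb P_nm_{t_n}$, where $t_n=(\beta_n,\widehat\theta(\cdot,\beta_n),\widehat\theta_\beta(\cdot,\beta_n))$.

*The mean.* Of the hypotheses of Lemma A.2, only the one on $k_z$ needs checking. With $e_1$ the first unit vector,
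$$M\mathcal L_\theta(y,\beta,z)=m_{PR,1}(y,\beta,z,Me_1)-m_{PR,1}(y,\beta,z,0).$$
So (PR3), at $t_0$ and with large $\delta$, shows that $\sup_{\beta,|z|\le M}|\mathcal L_\theta(Y,\beta,z)|$ is integrable. By the mean value theorem,
$$\sup_{|z|\le M}|k_z(X,\beta,z)|\le\frac{|k(X,\beta,M)-k(X,\beta,-M)|}{2M}+2M\|k_{zz}\|_\infty ,$$
and the expectation of the right side is bounded in $\beta$. Lemma A.2 and (PR1) now give $Pm_{t_n}=\mu(\beta_n)+o_P(n^{-1/2})$.

*The centered part.* As $\beta\to\beta_0$, we have $\theta_0(\cdot,\beta)\to\theta_0(\cdot)$ uniformly, because $\theta_{0\beta}$ is bounded. By assumption, $\theta_{0\beta}(\cdot,\beta)\to g$ pointwise. This convergence is also uniform, since the components lie in the totally bounded set $\widetilde\Theta$. Hence $\|t_n-t_0\|=o_P(1)$, and Lemma A.1 gives $\mathbb G_nm_{t_n}=\mathbb G_n\psi+o_P(1)$.

The two parts add up to (5). Thus $\widehat\beta_{PR}=\widetilde\beta+o_P(n^{-1/2})$, and the central limit theorem completes the proof. ∎
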